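# Maximum (Concurrent) Multiflow in Wireless Networks without a Guard Zone

Claude

*Autonomous unpublished manuscript*

*Abstract*—Under the unidirectional protocol interference model in the plane, the known approximation bounds for maximum multiflow and maximum concurrent multiflow in arbitrary networks assume that each interference radius is at least $c$ times the link length, for a fixed $c>1$. These bounds diverge as $c$ tends to one. We treat $c=1$, with arbitrary link-dependent radii and known node positions. We show that both problems have polynomial-time approximation algorithms whose ratio is a (large) absolute constant, independent of the geometry and of the numbers of channels and radios. In quasi-polynomial time, the ratio improves to $1+\varepsilon$ for one channel and to $3+\varepsilon$ for any number of channels. We also show that maximum multiflow at $c=1$ is APX-hard for every fixed number of channels greater than one, in contrast with the approximation scheme known for $c>1$. For every fixed $c<1$ it is APX-hard with one channel.

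## I. INTRODUCTION

Consider a multihop wireless network with a set $V$ of nodes in the plane, a set $A$ of directed links, $\lambda$ channels, and $\tau(v)$ radios at each node $v$. A link $a$ has a sender $u_a$, a receiver $p_a$, and an *interference radius* $r_a$. Let $D_a$ be the closed disk of radius $r_a$ centered at $u_a$. Two links *conflict* if the receiver of one lies in the disk of the other. A set of links is *independent* if its links are node-disjoint and conflict-free. This is the plane geometric protocol model in the unidirectional mode [1], [2].

A *slot* is a tuple $(I_1,\dots,I_\lambda)$ of independent sets in which each node $v$ occurs at most $\tau(v)$ times in total. A *link schedule* assigns durations to slots. It serves on each link the total time for which that link is active, summed over the channels. Given source-destination pairs, **Maximum Multiflow (MMF)** asks for the largest total flow served by a schedule of length one. Given demands as well, **Maximum Concurrent Multiflow (MCMF)** asks for the largest common multiple of the demands that such a schedule can carry.

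Say that the network has *guard factor* $c$ if $r_a\ge c\|u_a-p_a\|$ for every link. Both problems are well studied for fixed $c>1$. They are NP-hard, and they have a polynomial-time approximation scheme (PTAS) when $\lambda$ is a constant [2], [3]. The PTAS relies on the guard zone, or on a growth condition on the conflict graph. Wan, Wang, Wang, Wan and Ji [1] gave combinatorial algorithms with ratio

$$2(1+\varepsilon)\left(\left\lceil \pi/\arcsin\frac{c-1}{2c}\right\rceil+1\right).$$

Their method orients the conflict graph so that no closed in-neighborhood contains a large independent set. The largest such size is the *inward local independence number* (ILIN).

The case $c=1$ only asks that a transmission interfere at least as far as it communicates. It includes the classical collision model of packet radio, and to our knowledge no constant ratio was known for it. Choosing a better orientation cannot help. At $c=1$ the conflict graph can be the complete bipartite graph $K_{M,M}$ (see Section VII), and every orientation of $K_{M,M}$ has ILIN at least $M/2$.

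We prove the following. Positions and radii are given as rational numbers, $m=|A|$, and running times may depend polynomially on $\lambda$, as in [1].

**Theorem 1.1:** Suppose that $r_a\ge\|u_a-p_a\|$ for every link $a$.

1. MMF and MCMF have deterministic polynomial-time approximation algorithms whose ratio is an absolute constant, for all $\lambda$ and $\tau$.
2. For every $\varepsilon\in(0,1]$, they can be approximated within $1+\varepsilon$ if $\lambda=1$, and within $3+\varepsilon$ for every $\lambda$. The running time is $m^{O(\varepsilon^{-1}\log^2 m\,\log(\varepsilon^{-1}\log m))}$ times a polynomial in the input length and $\lambda$.

**Theorem 1.2:** MMF is APX-hard, with one radio per node, in each of the following cases:

1. guard factor $1$, link-dependent radii, and any fixed $\lambda\ge2$;
2. any fixed guard factor $c<1$, equal radii, and $\lambda=1$.

Thus, at $c=1$, MMF has a constant ratio but no PTAS for each fixed $\lambda\ge 2$, unless P = NP. With one channel it is not APX-hard, unless NP has quasi-polynomial-time algorithms. Our algorithms also cover the model of Gupta and Kumar [4] with guard parameter zero, by exchanging the roles of senders and receivers.

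The main idea is to charge interference costs to whole groups of links. A link may conflict with arbitrarily many independent links. We show, however, that an independent set of similarly directed links splits into groups, called *curtains*, such that any link conflicts with only a bounded number of curtains of its own or a larger scale. A curtain may mix links of many scales. It nevertheless has a tree-like structure, which a dynamic program can exploit.

Several ingredients come from earlier work. The reduction from flows to independent sets is from [2], [5]. The treatment of channels uses local ratio [6], with the price update used for $b$-matchings in [7]. Evicting links only in favor of twice their weight comes from streaming matching [8]. Related dynamic programs appear for grounded strings [9] and for envelopes of unit disks [10]. The quasi-polynomial scheme follows the separator approach of [11], [12], [13] (see also [14]), and its only model-specific step is Lemma 5.3.

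Section II reduces the flow problems to an independent set problem. Section III decomposes independent sets into curtains, and Section IV gives the dynamic program. Section V presents the independent set algorithms, and Section VI applies them to flows. Section VII proves Theorem 1.2, and Section VIII concludes.

For a set $B$ of links we write $D(B)=\bigcup_{b\in B}D_b$ and $w(B)=\sum_{b\in B}w(b)$. Except in the proof of Theorem 1.2(2), we assume $p_a\in D_a$ for all $a$.

## II. PRELIMINARIES

Since $p_a\in D_a$, links that share a node always conflict. Hence a set is independent exactly when each of its disks contains its own receiver and no other receiver of the set. The problem **MWIS** asks for an independent set of maximum weight, given nonnegative link weights. The weight of a slot is the sum of the weights of its $\lambda$ sets.

**Lemma 2.1:** Given an $\alpha$-approximation algorithm for the maximum-weight slot, MMF and MCMF can be approximated within $(1+\varepsilon)\alpha$ with polynomially many calls to it and polynomial overhead.

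*Proof:* Let a *routing* be a unit flow on one source-destination path for MMF, or one path for each pair carrying that pair's demand for MCMF. Each problem is a linear program with a variable for each routing and each slot. Its dual minimizes $\beta$ over link weights $y\ge0$, subject to every routing having cost at least $1$ and every slot having weight at most $\beta$.

For a trial value $\beta$, run the ellipsoid method on these constraints. Separate the first kind by shortest paths and the second kind by the given algorithm. If neither finds a violation, *accept* $\beta$. In that case $(y,\alpha\beta)$ is feasible, so $opt\le\alpha\beta$. Otherwise the run produces polynomially many constraints that are jointly infeasible. The primal restricted to the corresponding variables then has value greater than $\beta$.

The case $opt=0$ is recognized by reachability. In all other cases, binary search finds a rejected $\beta$ and an accepted value of at most $(1+\varepsilon)\beta$. Solving the restricted primal gives the required solution. ■

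**Lemma 2.2:** With $\lambda$ calls to an $\alpha$-approximation algorithm for MWIS, the maximum-weight slot can be approximated within $\alpha+2$.

*Proof:* Keep a price $\phi(v)$ at each node, initially zero. In round $l=1,\dots,\lambda$, give each link the reduced weight

$$g_l(a)=w(a)-\phi(u_a)-\phi(p_a).$$

Compute an $\alpha$-approximate independent set $I_l$ among the links of positive reduced weight. For each $a\in I_l$ and each endpoint $v$ of $a$, add $g_l(a)/\tau(v)$ to $\phi(v)$. Finally, scan the rounds in reverse, and keep $a\in I_l$ on channel $l$ if both its endpoints still have a free radio.

Let $g=\sum_l g_l(I_l)$. Prices only increase, so every slot has weight at most

$$\alpha g+\sum_v\tau(v)\phi(v)=(\alpha+2)g.$$

The weight of a kept link is its reduced weight plus the prices of its endpoints in its round. A rejected link $b\in I_l$ has an endpoint $v$ used by $\tau(v)$ kept links of later rounds. The weight of each of these includes the term $g_l(b)/\tau(v)$. Hence the kept weight is at least $g$. ■

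We also use four published results.

- **(F1)** For guard factor $2$, the conflict graph has an efficiently computable orientation with ILIN at most $12$ [2], [15]. Given an orientation with ILIN $\mu$, MWIS can be approximated within $2\mu$ in polynomial time [16], [17].
- **(F2)** For a finite weighted point set in the plane and $\eta\in(0,1/2)$, there is a subset of size $O(\eta^{-1}\log\eta^{-1})$ that meets every open disk holding more than an $\eta$ fraction of the weight [18].
- **(F3)** A vertex-weighted planar graph with $N$ vertices has $O(\sqrt N)$ vertices whose removal leaves components of at most $2/3$ of the total weight each [19].
- **(F4)** Maximum independent set in cubic graphs [20] and maximum cut [21] are APX-hard.

## III. CURTAINS

Call a link $a$ *upward* if $\|u_a-p_a\|>r_a/2$ and the vector $u_a-p_a=(\xi_a,\zeta_a)$ satisfies $|\xi_a|\le\zeta_a/10$. Then $\zeta_a\ge0.49\,r_a$ and $|\xi_a|\le r_a/10$. All links in this section and the next are upward.

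For a point $z$, define the cone

$$K_j(z)=\{z+(\xi,\zeta):\zeta>0,\ |\xi|\le j\zeta\}.$$

A *curtain* is an independent set $S$ such that $p_{b'}\notin K_3(p_b)$ for all $b,b'\in S$.

Let $\kappa=2^{-15}$. Let $s_a$ be the largest integer power of two that is at most $\kappa r_a$, and let $\hat s=\max_a s_a$. Let $\Diamond_a$ be the closed $\ell_1$-ball of radius $2r_a$ centered at $u_a$. This *diamond* contains $D_a$. Dyadic squares are taken half-open, and $s(Q)$ denotes the side of $Q$.

**Theorem 3.1:** There is an absolute constant $C$ such that every independent set $I$ of upward links can be partitioned into curtains $I_Q$, indexed by dyadic squares $Q$, with the following properties.

1. Each $b\in I_Q$ satisfies $p_b\in Q$ and $s_b\le s(Q)\le\hat s$.
2. Each point lies in $D(I_Q)$ for at most $C$ squares $Q$.
3. For each link $a$, at most $C$ curtains $I_Q$ with $s(Q)\ge s_a$ have a receiver in $\Diamond_a$.

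We first record two properties of curtains.

**Lemma 3.2:** Let $S$ be a curtain.

(a) The downward vertical ray from a receiver of $S$ meets no disk of another link of $S$.

(b) The receivers of $S$ have distinct abscissae, and those lying in any one diamond are consecutive from left to right.

*Proof:* Suppose that the ray from $p_{b'}$ meets $D_b$, where $b\ne b'$. Since $p_{b'}\notin D_b$, the point $p_{b'}$ lies above $D_b$. So $p_{b'}-p_b=(\xi,\zeta)$ with $\zeta\ge0.49\,r_b$ and $|\xi|\le1.1\,r_b$. This gives $p_{b'}\in K_3(p_b)$, a contradiction.

For (b), the receivers are distinct, and the cone condition makes every segment joining two of them have slope less than $1/3$ in absolute value. Along the polyline through them from left to right, the $\ell_1$-distance to a fixed point first decreases and then increases. ■

For a dyadic square $Q$ with center $o$ and side $s$, define its *window*

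$$W(Q)=\{q\in K_4(o):256s\le\|q-o\|\le1024s\}.$$

**Lemma 3.3:** With this notation:

(a) If $\|z-o\|\le2s$, then $W(Q)$ lies in $K_5(z)$ and within distance $1026s$ of $z$.

(b) If $p\in Q$, $q\in K_3(p)$ and $400s\le\|q-p\|<800s$, then $q\in W(Q)$.

(c) If $z\in D_b$ and $\|z-p_b\|\le\kappa r_b$, then $D_b$ contains every point of $K_5(z)$ within distance $r_b/20$ of $z$.

*Proof:* Let $j\in\{3,4\}$, and let $q\in K_j(z')$ be at distance $d$ from $z'$. Then $q$ is at least $d/5$ higher than $z'$. Since $(j+2)d/100\le d/5$, we have $q\in K_{j+1}(z'')$ whenever $\|z''-z'\|\le d/100$. This proves (a) and (b).

For (c), write the point as $z+te$, where $e=(e_1,e_2)$ is a unit vector, $|e_1|\le5e_2$ and $0<t\le r_b/20$. Then $e_2\ge1/\sqrt{26}$, and

$$e\cdot(u_b-z)\ge e_2\zeta_b/2-\kappa r_b\ge0.04\,r_b\ge t/2.$$

Hence $\|z+te-u_b\|\le\|z-u_b\|\le r_b$. ■

*Proof of Theorem 3.1:* Call a square *clear* if its window contains no receiver of $I$. For $b\in I$, let $Q_s(b)$ be the dyadic square of side $s$ containing $p_b$. The *level* $\ell_b$ is the largest power of two $s\le\hat s$ such that $Q_{s'}(b)$ is clear for all $s'\le s$.

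If $s'\le s_b$, then $1026s'\le r_b/20$. Lemma 3.3(a) and (c), with $z=p_b$, place the window of $Q_{s'}(b)$ in $D_b\setminus\{p_b\}$, so this square is clear. Thus $\ell_b$ exists and $\ell_b\ge s_b$.

Put $b$ into $I_Q$ for $Q=Q_{\ell_b}(b)$. Property 1 holds. The definition also gives the following fact.

($*$) If $\ell_b,\ell_{b'}\ge s$ and $Q_s(b)=Q_s(b')$, then $b$ and $b'$ belong to the same part.

Each part is a curtain. Indeed, suppose that $b,b'\in I_Q$ and $p_{b'}\in K_3(p_b)$. Choose a power of two $s$ with $400s\le\|p_{b'}-p_b\|<800s$. Then $s<s(Q)$, but $Q_s(b)$ is not clear by Lemma 3.3(b), a contradiction.

Property 3 follows from ($*$), because $\Diamond_a$ meets $O(\kappa^{-2})$ dyadic squares of side $s_a$.

For property 2, fix a point $z$. Call a link $b\in I$ with $z\in D_b$ *near* if $\|z-p_b\|\le\kappa r_b$, and *far* otherwise.

*Far links.* Let $b$ be far, and let $d=\|z-p_b\|$. The midpoint of $zp_b$ is at distance at most $\sqrt{r_b^2-d^2/4}$ from $u_b$. So $D_b$ contains the disk of radius $d^2/(8r_b)\ge\kappa d/8$ around this midpoint. By convexity, $D_b$ contains every point within distance $d/2$ of $z$ whose direction from $z$ is within angle $\kappa/4$ of that of $p_b$.

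Divide the directions at $z$ into $O(1/\kappa)$ sectors of angle at most $\kappa/4$. By independence, the receivers of the far links in one sector have distances from $z$ in a single range $[d,2d]$. Each of these links has $r_b\ge d/2$, and hence $\ell_b>\kappa d/4$. By ($*$), they belong to $O(\kappa^{-2})$ parts.

*Near links.* At most one near link has its receiver in $K_5(z)$. If there were two, Lemma 3.3(c) would put both receivers in the larger disk. Set this link aside, and let $b$ have the largest radius among the remaining near links.

By Lemma 3.3(c), the portion of $K_5(z)$ within distance $r_b/20$ of $z$ lies in $D_b$. It does not contain $p_b$, so it contains no receiver of $I$. Let $b'$ be any remaining near link, and let $s$ be a power of two with $s_{b'}<s\le s_b$. Then $\|z-p_{b'}\|\le\kappa r_{b'}<s$, so $Q_s(b')$ is clear by Lemma 3.3(a). Therefore $\ell_{b'}\ge s_b$.

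All these receivers lie within distance $2s_b$ of $z$. By ($*$), they belong to at most $25$ parts. ■

## IV. PROFITABLE CURTAINS

A *sensor* is a point or a diamond, with a nonnegative price. A link $b$ *triggers* a point sensor $z$ if $z\in D_b$. It triggers a diamond sensor if $p_b$ lies in the diamond. Let $\mathcal N(S)$ be the set of sensors triggered by at least one link of $S$, and let $\pi(\cdot)$ denote total price. The *profit* of $S$ is $w(S)-\pi(\mathcal N(S))$.

**Theorem 4.1:** Given a weighted set $U$ of upward links and a finite set of sensors, one can find in polynomial time an independent subset of $U$ whose profit is at least that of every curtain in $U$.

Let $P$ consist of the receivers of $U$ and the point sensors. A *state* is a pair $(B,Z)$. Here $B\subseteq U$ is an independent set of at most two links, and $Z=(P\cap Y)\setminus D(B)$, where $Y$ is a Boolean combination of a bounded number of half-planes. The bound is an absolute constant, large enough for the polygons in Lemma 4.3. Half-planes cut out $O(|P|^2)$ subsets of $P$, so the states can be listed in polynomial time.

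A *step* forms a state $(B,Z)$ from zero, one or two states $(B_i,Z_i)$. It uses an independent set $H\subseteq U$ of at most three links that contains $B$ and every $B_i$. It must satisfy two conditions:

- **(S1)** The sets $Z_i$ and $P\cap D(H)$ are pairwise disjoint.
- **(S2)** $Z$ contains every $Z_i$ and also $(P\cap D(H))\setminus D(B)$.

The step *selects* the links of $H\setminus B$ and *pays for* the sensors of $\mathcal N(H)\setminus\mathcal N(B)$. Its value is the selected weight minus the price paid. A *derivation* is a tree of steps whose root state has $B=\emptyset$. Its value is the sum of the values of its steps.

**Lemma 4.2:** A derivation selects no link twice. The selected set is independent, and its profit is at least the value of the derivation.

*Proof:* Let $T$ be the set selected in the subtree that forms $(B,Z)$. We show by induction that no link of $T$ is selected twice, that $T$ is disjoint from $B$, that $T\cup B$ is independent, and that $P\cap D(T)\subseteq Z\cup D(B)$.

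Let $T_i$ be the sets selected below the last step. The receivers of $T_i$ lie outside $D(B_i)$, so they lie in $Z_i$. By (S1) and induction, they avoid $D(H)$ and the disks of the other set $T_j$. In particular, the sets $T_i$ and $H$ are pairwise disjoint.

Now suppose that $h\in H$ has $p_h\in D(T_i)$. By (S1), $p_h\notin Z_i$, so $p_h\in D(B_i)$. As $H$ is independent, $h\in B_i$, which contradicts the independence of $T_i\cup B_i$. Hence $H$ and the sets $T_i$ are together independent. The required inclusion follows from (S2).

Finally, consider a triggered sensor and a highest step whose set $H$ triggers it. The set $B$ of this step is either empty or contained in the set $H$ of its parent. So $B$ does not trigger the sensor, and this step pays for it. ■

**Lemma 4.3:** For every curtain $S\subseteq U$, there is a derivation with at most $4|S|+1$ steps whose value is the profit of $S$.

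*Proof:* *Cells and strings.* Let $f_b(z)=\|z-u_b\|^2-r_b^2$, and define

$$V_b=\{z\in D_b: f_b(z)\le f_{b'}(z)\text{ for all }b'\in S\}.$$

Differences of the functions $f_b$ are affine. So these *cells* are convex, have disjoint interiors, and cover $D(S)$.

For the analysis only, enlarge the radii by tiny generic amounts, and tilt the vertical direction by a tiny generic angle. This preserves the incidences between $P$ and the disks, the left-to-right order of the receivers, and Lemma 3.2(a). No point of $P$ now lies on a circle, so $p_b$ is interior to $V_b$. Also, no cell edge and no tangent at a cell vertex is vertical.

Call the leftmost and rightmost points of a cell its *ends*. No point is an end of two cells, as the following cases show.

- An interior point of a common edge is not an end.
- Where three cells meet, the upward and downward directions enter two different cells, since all three angles are less than $180^\circ$.
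- Where two cells meet on the boundary of $D(S)$, their angles sum to more than $180^\circ$, so one of them contains a vertical direction.

By genericity, all ends and receivers therefore have distinct abscissae. The *string* of $b$ is the two-segment polyline from the left end of $V_b$ through $p_b$ to the right end. The strings are pairwise disjoint.

Enclose $P$ and all the disks in a large box. Extend a ray from each $p_b$ down to the floor of the box. The *object* of $b$ consists of its string, its ray, and the part of the floor from the foot of this ray up to, but excluding, the next foot on the right. For the last ray, the floor part extends to the corner. The objects are connected, and they are pairwise disjoint by Lemma 3.2(a).

*The tree.* Removing the strings and rays from the interior of the box leaves a simply connected domain $\Omega$. From each end of a string, draw vertical segments up and down until they reach a string or the box. This cuts $\Omega$ into $4|S|+1$ pieces, which we call trapezoids.

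Regard the trapezoids as the edges of a graph. The graph has a node of degree three at each string end, and a leaf for each side of a ray and each vertical side of the box. Since $\Omega$ is simply connected, the graph is a tree. Root it at the left side of the box.

Let $B_t$ be the set of links whose objects contain the top or the bottom of a trapezoid $t$. Then $|B_t|\le2$, and $B_t=\emptyset$ for the leftmost trapezoid. For a node $x$, let $H_x$ be the union of the sets $B_t$ over its incident trapezoids. Then $|H_x|\le3$.

Cross each trapezoid $t$ by a vertical segment $\sigma_t$ in generic position. If an endpoint of $\sigma_t$ lies on a string, continue from it along that string to the receiver and then down the ray. The result is a simple polygonal curve $\gamma_t$ with at most five segments, which cuts the box in two. It meets only objects of links in $B_t$.

Let $Y_t$ be the side of $\gamma_t$ not containing the left side of the box, and put $Z_t=(P\cap Y_t)\setminus D(B_t)$. Because $\gamma_t\cap\Omega$ is just the interior of $\sigma_t$, the trapezoids other than $t$ that lie in $Y_t$ are exactly its descendants. Thus the regions $Y_t$ are nested along the tree, and the regions of siblings are disjoint.

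*Claim.* If $k\in S\setminus B_t$, then all points of $(P\cap D_k)\setminus D(B_t)$ lie on the same side of $\gamma_t$ as the object of $k$.

These points, which include $p_k$, lie in the convex set

$$E=\{z:f_k(z)<0\text{ and }f_k(z)<f_b(z)\text{ for all }b\in B_t\}.$$

It suffices to show that $E$ misses $\gamma_t$. The rays in $\gamma_t$ miss $D_k$. The strings in $\gamma_t$ lie in cells $V_b$ with $b\in B_t$, and these cells miss $E$.

The segment $\sigma_t$ meets no other cell $V_l$. Its endpoints lie outside $V_l$, so otherwise it would contain a whole vertical section of $V_l$, and would cross the string of $l$. Hence each point of $\sigma_t$ lies in a cell of $B_t$ or outside all disks. This proves the claim.

*The derivation.* At a non-root node $x$, with parent trapezoid $t$ and child trapezoids $t_i$, form $(B_t,Z_t)$ from the states $(B_{t_i},Z_{t_i})$ using $H_x$.

The object of a link $k\in H_x\setminus B_{t_i}$ touches a trapezoid outside $Y_{t_i}$. By the claim, $D_k$ misses $Z_{t_i}$. Together with the disjointness of sibling regions, this gives (S1). Together with nesting, it gives $Z_{t_i}\subseteq Z_t$. The object of a link $k\in H_x\setminus B_t$ touches a child trapezoid, so it lies in $Y_t$. The claim now gives the rest of (S2). We therefore have a derivation, and it selects exactly $S$.

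It remains to show that no sensor is paid for twice. Suppose that one is paid for at nodes $x$ and $x'$, named so that $x'$ is not in the subtree of $x$. Let $t$ be the parent trapezoid of $x$. The sensor is not triggered by $B_t$, but it is triggered by links whose objects lie on opposite sides of $\gamma_t$.

For a point sensor, this contradicts the claim. For a diamond, the triggering links are consecutive by Lemma 3.2(b). Their floor parts form a single interval that misses $\gamma_t$, so their objects all lie on one side. This is again a contradiction. ■

*Proof of Theorem 4.1:* For each state and each $h\le4|U|+1$, compute the best value of a tree of steps of height at most $h$ that forms the state, and store its selected set. There are polynomially many states and steps. Return the best set stored for a state with $B=\emptyset$. Lemmas 4.2 and 4.3 give the guarantee. ■

## V. MAXIMUM-WEIGHT INDEPENDENT SET

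**Theorem 5.1:** If $p_a\in D_a$ for all links, then MWIS has a polynomial-time approximation algorithm whose ratio is an absolute constant.

The algorithm for upward links is shown in Table I.

| Algorithm **Curtains** |
|---|
| Set $J\leftarrow\emptyset$. |
| For each dyadic square $Q$ that contains a receiver and has $\min_a s_a\le s(Q)\le\hat s$, in order of nondecreasing side: |
| 1. Set $U_Q\leftarrow\{a:p_a\in Q,\ s_a\le s(Q)\}$. |
| 2. For each $a\in J$, create the sensors $p_a$ and $\Diamond_a$, each of price $2w(a)$. |
| 3. Compute $S_Q\subseteq U_Q$ by Theorem 4.1. |
| 4. Evict from $J$ every link that has a sensor triggered by $S_Q$, and then add $S_Q$ to $J$. |
| Output $J$. |

TABLE I. THE ALGORITHM FOR UPWARD LINKS.

*Proof:* First suppose that all links are upward. There are $O(1+\log(\max_a r_a/\min_a r_a))$ side lengths and at most $m$ squares of each, so the running time is polynomial. A link that equals or conflicts with $a\in J$ triggers a sensor of $a$. Hence $J$ remains independent.

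Let $\Phi=\sum_Q w(S_Q)$. The empty set is a curtain, so $S_Q$ has nonnegative profit. The weight evicted at $Q$ is therefore at most $w(S_Q)/2$, and the output satisfies $w(J)\ge\Phi/2$.

Partition an optimal independent set $I$ by Theorem 3.1. Let $\pi_Q$ be the price of the sensors that $I_Q$ would trigger when $Q$ is processed. Since $I_Q\subseteq U_Q$ is a curtain,

$$w(I_Q)\le w(S_Q)+\pi_Q.$$

Consider one insertion of a link $a$. Every square processed afterwards has side at least $s_a$. By Theorem 3.1, each of the two sensors of $a$ is triggered by at most $C$ of the corresponding curtains. So this insertion contributes at most $4Cw(a)$ to $\sum_Q\pi_Q$. Consequently,

$$w(I)\le(1+4C)\Phi\le(2+8C)\,w(J).$$

For general links, those with $\|u_a-p_a\|\le r_a/2$ form one class, which is handled by (F1). Divide the other links by direction into a constant number of classes, each of which becomes upward after a rotation with rational entries. Return the heaviest of the solutions found for the classes. ■

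We now turn to the approximation scheme.

**Theorem 5.2:** If $p_a\in D_a$ for all links, then MWIS can be approximated within $1+\varepsilon$ in time $m^{O(\varepsilon^{-1}\log^2m\,\log(\varepsilon^{-1}\log m))}$ times a polynomial in the input length.

**Lemma 5.3:** Let $\Delta$ be a closed triangle with open circumdisk $O$. Suppose that $p_a,p_b\notin O$, that $p_b\in D_a$, and that $D_a$ contains no vertex of $\Delta$. Then the segment $p_ap_b$ misses $\Delta$.

*Proof:* The power of a point with respect to $D_a$, minus its power with respect to $O$, is an affine function. It is nonpositive at $p_a$ and $p_b$, and positive at the vertices of $\Delta$. ■

*Proof of Theorem 5.2:* Fix three auxiliary points that lie outside all disks and whose triangle contains all receivers. Put

$$h_0=\lceil\log_{3/2}(m+1)\rceil,\qquad\delta=\frac{\varepsilon}{2h_0}.$$

Let $q=O(\delta^{-1}\log\delta^{-1})$, with a sufficiently large constant.

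The procedure $\mathrm{Solve}(U,h)$ returns $\emptyset$ if $h=0$. Otherwise it tries every pair $(\Sigma,G)$, where $\Sigma$ is a set of at most $q$ triangles spanned by receivers and auxiliary points, and $G\subseteq U$ is an independent set of at most $3q$ links. For each pair it deletes the following from $U$:

- the links of $G$ and the links conflicting with them;
- the links whose receivers lie in the open circumdisk of a triangle of $\Sigma$.

It then calls $\mathrm{Solve}(\cdot,h-1)$ on each component of the remaining conflict graph, and unites the answers with $G$. It returns the best union found, which is independent.

We prove by induction that the returned weight is at least $(1-\delta)^hw(I)$ for every independent $I\subseteq U$ with $|I|<(3/2)^h$. For $h=0$ the set $I$ is empty.

For $h>0$, apply (F2) to the weighted receivers of $I$, with $\eta=\Theta(\delta^2/\log\delta^{-1})$. Take a Delaunay triangulation of the resulting net together with the auxiliary points. Each open circumdisk contains receivers of $I$ of total weight at most $\eta w(I)$.

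Assign every link of $I$ to one triangle containing its receiver. Apply (F3) to the dual graph, weighting each triangle by the number of links assigned to it. This gives a set $\Sigma$ of $O(\sqrt{\eta^{-1}\log\eta^{-1}})$ triangles. With suitable constants, $|\Sigma|\le q$ and $|\Sigma|\eta\le\delta$. Let $G$ consist of the links of $I$ whose receivers are vertices of these triangles.

For this pair, the deleted links of $I\setminus G$ weigh at most $\delta w(I)$. No remaining disk contains a vertex of a triangle of $\Sigma$. By Lemma 5.3, the remaining receivers avoid these triangles, and so do the segments joining the receivers of remaining conflicting links.

Each component of the remaining conflict graph is therefore drawn within one component of the dual graph minus $\Sigma$. It contains at most $2|I|/3$ links of $I$, and the induction hypothesis applies.

The call $\mathrm{Solve}(A,h_0)$ obtains at least a fraction $1-\varepsilon/2\ge1/(1+\varepsilon)$ of the optimum. It makes $m^{O(qh_0)}$ recursive calls. ■

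## VI. APPLICATIONS

*Proof of Theorem 1.1:* Theorem 5.1 and Lemma 2.2 give a constant ratio for the maximum-weight slot. Lemma 2.1 then gives part 1.

For $\lambda=1$, a slot is simply an independent set, so Theorem 5.2 and Lemma 2.1 give the ratio $1+\varepsilon$ after rescaling $\varepsilon$. For general $\lambda$, applying Lemma 2.2 between these two gives $3+\varepsilon$. ■

Taking each link as a request of its own, allowed to use only that link, gives a scheduling consequence. The proof of Lemma 2.1 is unchanged by this restriction.

**Corollary 6.1:** With guard factor $1$, a shortest link schedule serving given link demands can be approximated within the ratios and running times of Theorem 1.1.

## VII. HARDNESS OF APPROXIMATION

In both reductions each node has one radio, no node is both a sender and a receiver, and every link is a request. The optimum of MMF is then the largest number of links in a slot. Moreover, any schedule contains a slot whose size is at least the flow it carries.

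*Proof of Theorem 1.2(1):* Let $\Gamma$ be a cubic graph with $\nu$ vertices and independence number $\alpha(\Gamma)$. Replace each vertex $v$ by a path $v_1v'v_2v''v_3$, and each edge $e=uv$ by two adjacent vertices $e_u,e_v$. Match the three vertices of the form $e_v$ to $v_1,v_2,v_3$, add these matching edges, and call matched vertices *partners*.

The resulting graph has independence number $\alpha(\Gamma)+7\nu/2$. Indeed, merging a vertex of degree two with its two nonadjacent neighbors lowers the independence number by one, and $2\nu+3\nu/2$ such operations recover $\Gamma$.

Let $M=8\nu+1$. Let $F_1$ consist of the $5\nu$ path vertices and $M$ isolated vertices. Let $F_2$ consist of the $3\nu$ edge vertices and $M$ isolated vertices. For a suitable $N=O(\nu)$, label $F_1$ by distinct integers $x\in[1,N-1]$ and $F_2$ by distinct integers $y\in(2N,3N]$. Choose the labels so that two vertices in the same group are adjacent exactly when their labels differ by one. Create the following links.

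- The vertex of $F_1$ labeled $x$ becomes a link from $(x,y)$ to $(x,0)$, with radius $y+1/y$. Here $y$ is its partner's label, or $2N$ if it has no partner.
- The vertex of $F_2$ labeled $y$ becomes a link from $(x,y)$ to $(0,y)$, with radius $x+1/x$. Here $x$ is its partner's label, or $N$ if it has no partner.
- For $3\le l\le\lambda$, a group $F_l$ consists of the links from $(i,-l)$ to $(i,-l-10^lN)$ for $1\le i\le M$, each with radius $10^lN$.

A disk of $F_1$ cuts the horizontal axis in a chord of half-length strictly between $1$ and $2$. A disk of $F_2$ does the same on the vertical axis. So conflicts within these two groups are exactly the graph edges. Each later group is independent, and two links share a node exactly when they are partners.

Every disk of $F_1$ contains all receivers of $F_2$, since they are within distance $\sqrt2N$ of its center. For $l\ge3$, every disk of $F_l$ contains all receivers of earlier groups. Hence any two links of different groups conflict, and each channel carries links of only one group. In particular, $F_3\cup F_4$ (with $\lambda\ge4$) realizes the conflict graph $K_{M,M}$ mentioned in Section I.

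A slot that omits a group has at most $(\lambda-1)M+8\nu<\lambda M$ links. A slot that uses every group gives each group exactly one channel. Its links in $F_1\cup F_2$ then avoid the edges within groups because of interference, and avoid the matching edges because of shared radios. Conversely, every independent set of the constructed graph can be scheduled in this way. Thus

$$opt=\lambda M+7\nu/2+\alpha(\Gamma).$$

Since $\alpha(\Gamma)\ge\nu/4$, we have $opt=O(\alpha(\Gamma))$ for fixed $\lambda$. The result follows from (F4). ■

*Proof of Theorem 1.2(2):* Take a graph on $\{1,\dots,\nu\}$, and replace each edge by two opposite arcs. Fix an integer $h\ge(\nu+1)/(1-c)$. For each arc $(i,j)$, create a link with radius $h+1/(4h)$. Give it its own sender within distance $1/(20h)$ of $(i,h)$ and its own receiver within distance $1/(20h)$ of $(j,0)$.

The link has length at most $h+\nu+1\le h/c$, so the guard factor is $c$. Its disk contains exactly the receivers placed near $(i,0)$. Two links therefore conflict exactly when the head of one arc is the tail of the other. The independent sets are the subsets of directed cuts, so $opt$ is the size of a maximum cut. The result again follows from (F4). ■

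## VIII. CONCLUSION

A guard zone is not needed to approximate the capacity of a planar wireless network within a constant factor. With one channel it is not needed for a ratio of $1+\varepsilon$ either, if quasi-polynomial time is allowed. With two or more channels and link-dependent radii, it is needed for a PTAS for MMF, unless P = NP.

We have not obtained a PTAS for one channel at $c=1$, and whether one exists remains open. The constant in Theorem 1.1(1) and the degree of its running time are both large, so a practical algorithm is still lacking. Our hardness results concern MMF only, and we do not know whether they extend to MCMF.
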